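# On the Global Convergence of K-FAC with a Damping Floor in Wide Feature-Learning Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for K-FAC in nonlinear networks rely on lazy training, which the maximal update parameterization (μP) is designed to avoid. In this study, we prove that K-FAC fits the training data under μP, at every depth and for every label vector, with all layers trained. We consider sufficiently wide fully-connected networks with a smooth activation such as Tanh or GELU, fixed non-degenerate inputs, a scalar output and the full-batch squared loss. The damping must satisfy two conditions. In the hidden layers, it has an arbitrarily small floor that grows with the norm of the output weights. In the output layer, it lies below a width-independent threshold. The K-FAC flow then converges exponentially, at a rate independent of the width, depth and data. Linear convergence also holds for a small width-independent learning rate, if the damping is raised whenever a step makes too little progress, and a bounded factor always suffices. The key is a phase-space volume argument, which shows that feature learning cannot make the features degenerate. We also show that, without a floor, trace-rescaled damping can send the weights of the flow to infinity in finite time.

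## 1 Introduction

K-FAC (Martens & Grosse, 2015) is a standard approximation of natural gradient descent for deep networks. Its convergence is well understood in the lazy regime, where the Jacobian of the network stays close to its initial value (Zhang et al., 2019; Karakida & Osawa, 2020). In that regime, however, the hidden layers do not learn features.

Ishikawa & Karakida (2024) identified the scales of initialization, learning rate and damping under which K-FAC does learn features as the width grows, extending the μP of Yang & Hu (2021). Their derivation concerns the first update. They observed empirically that the scales persist, and left a rigorous treatment of later steps open.

Does K-FAC actually train the network under this parameterization? The obstacle is that μP lets the weights travel a distance of order one. Within such a distance of the initialization, there are networks whose features are linearly dependent on the training set, and even networks that map two inputs to the same point. Hence a bound on the distance travelled proves convergence only when that distance is small. One has to show that the dynamics avoid degenerate networks that are within their reach.

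In this work, we show that they do. Our contributions are as follows.

- We prove that the K-FAC flow under μP converges to zero training loss with probability exponentially close to one in the width (Section 4.1). This requires a smooth activation, non-degenerate inputs, a floor on the hidden damping and a small output damping. There is no restriction on the depth, the labels, or the relative learning rate of the hidden layers. At all times, the norms of the weights stay bounded and the feature kernels stay well conditioned, uniformly in the width.
- We prove the same for discrete updates with a small learning rate that does not depend on the width, using a Levenberg–Marquardt type safeguard (Section 4.2). The safeguard changes the damping by at most a constant factor. In wide two-layer networks it is never triggered.
- We verify that these results cover feature learning, including changes of the features by an arbitrarily large factor. We also show that the rescaled damping of Ishikawa & Karakida (2024), which has no floor, can make the flow diverge in finite time (Section 4.3).

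The proof uses both Kronecker factors. The forward factor makes the output layer take a Gauss–Newton step. This is the mechanism behind the bias towards the neural network Gaussian process (NNGP) solution that Ishikawa & Karakida (2024) found at zero initialization. Here it bounds the total amount of feature learning in advance. The damped backward factor slows the hidden layers when the output weights grow, at exactly the rate that our volume argument requires.

## 2 Related Work

**Feature learning:** Global optimality in mean-field limits is usually proved under an assumption that training converges (Chizat & Bach, 2018; Nguyen & Pham, 2023). Convergence rates are known when the trained hidden layer receives fixed, linearly independent inputs (Chen et al., 2022), and for deep linear networks (Chizat et al., 2024). The closest result for deep nonlinear networks under μP is due to Chen et al. (2025). They show that infinite-width SGD keeps the features linearly independent at each finite step, and deduce global optimality if training converges. That statement gives no lower bound that is uniform over time. We obtain such a bound at finite width, and we prove convergence instead of assuming it.

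**Second-order optimization:** Zhang et al. (2019) and Karakida & Osawa (2020) analyze natural gradient descent and K-FAC in the lazy regime. Arbel et al. (2023) study the Gauss–Newton flow for one hidden layer in the mean-field regime. They show that it converges unless it blows up, and they exclude blow-up when the initial output layer is nearly optimal. Qiu et al. (2025) express Shampoo as a Tensor Program, which describes a fixed number of steps. Jiang et al. (2026) describe the convergence of Gauss–Newton type methods in the rich regime as largely open. We know of no earlier convergence theorem for K-FAC in deep nonlinear networks that allows large feature movement.

**Volume arguments:** The idea that a flow with controlled volume contraction avoids thin sets comes from celestial and statistical mechanics (Saari, 1971; Aizenman, 1978). The comparison of a transported Gaussian measure with the original one goes back to Cruzeiro (1983). We also use the standard tensorization of small-ball estimates (Rudelson & Vershynin, 2008). The new points are the balance between the output weights and the degenerate set, and a coding argument for discrete updates.

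## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The symbol $\circ$ denotes the entrywise product.

### 3.1 Networks under μP

Fix inputs $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, labels $y\in\mathbb R^n$ and a depth $L\ge2$. The network of width $M$ is

$$H_0=X,\qquad U_l=W_lH_{l-1},\qquad H_l=M^{-1/2}\phi(\sqrt M\,U_l)\quad(1\le l<L),\qquad f=H_{L-1}^\top w. \tag{1}$$

We call $W=(W_1,\dots,W_{L-1})$ the hidden weights and $w\in\mathbb R^M$ the output weights. All entries of $\theta=(W,w)$ are initialized independently from $\mathcal N(0,1/M)$. The residual is $r=y-f$, and we put

$$\omega=\sqrt{1+|w|^2}.$$

This is μP in normalized coordinates. The usual preactivations are $\sqrt M\,U_l$, and the usual input and output weights are $\sqrt M\,W_1$ and $w/\sqrt M$. In the notation of Ishikawa & Karakida (2024), this means $b_1=0$, $b_l=1/2$ for $1<l<L$, and $b_L=1$.

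**Assumption 3.1.** The activation $\phi$ is real analytic, non-constant and definable in an o-minimal expansion of the real field. Its first two derivatives are bounded.

Tanh, softplus, SiLU and GELU satisfy this assumption (Wilkie, 1996; Speissegger, 1999). Definability is used only to bound the volume around zero sets.

**Assumption 3.2.** The functions $z\mapsto\phi(z\cdot x_i)$, $i=1,\dots,n$, are linearly independent.

Equivalently, the NNGP kernel of the first layer is positive definite. This holds whenever $\phi$ is analytic and not a polynomial, and the inputs are nonzero and pairwise non-parallel (Du et al., 2019, Lemma F.1). In particular, $n$ may exceed $d$.

### 3.2 Overview of K-FAC

The backward signals are

$$G_{L-1}=w\mathbf 1^\top,\qquad D_l=\phi'(\sqrt M\,U_l)\circ G_l,\qquad G_{l-1}=W_l^\top D_l .$$

Thus $\nabla_{W_l}f_i$ is the outer product of the $i$-th columns of $D_l$ and $H_{l-1}$. K-FAC preconditions the gradient of the squared loss by damped inverses of $D_lD_l^\top$ and $H_{l-1}H_{l-1}^\top$.

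Following Ishikawa & Karakida (2024), we use the push-through identity to write the update through the Gram matrices $K^A_l=H_l^\top H_l$ and $K^B_l=D_l^\top D_l$. The update direction is

$$v(\theta)=\Big((D_lQ_lH_{l-1}^\top)_{l<L},\ H_{L-1}q\Big), \tag{2}$$

$$Q_l=\kappa\,(K^B_l+\rho_{B,l}I)^{-1}\operatorname{diag}(r)\,(K^A_{l-1}+\rho_{A,l}I)^{-1},\qquad q=(K^A_{L-1}+\rho_{\rm out}I)^{-1}r. \tag{3}$$

Here $\kappa>0$ is the learning rate of the hidden layers relative to the output layer. The usual normalization by sample averages gives $\kappa=n$, and we allow any value. Damping terms of order one in (3) are the valid damping scales of Ishikawa & Karakida (2024, Proposition 4.1).

Let $P^B_l$, $P^A_l$ and $P$ be the matrices $K(K+\rho_\bullet I)^{-1}$ associated with the three inverses in (3). The derivative of $f$ in the direction $v$ is

$$\Theta r,\qquad\text{where}\quad \Theta=P+\kappa\sum_{l<L}P^B_l\circ P^A_l . \tag{4}$$

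The Schur product theorem gives $0\preceq P^B_l\circ P^A_l\preceq I$.

## 4 Global Convergence of K-FAC under μP

### 4.1 Convergence of the K-FAC flow

**Condition 4.1 (Damping floor).** For a fixed $\rho>0$, the hidden damping terms are positive and satisfy

$$\rho_{A,l}\,\rho_{B,l}\ \ge\ \rho\,\omega^2\qquad(l<L).$$

The backward factors are quadratic in $w$, so the floor follows their natural scale. The constant $\rho$ may be arbitrarily small.

We call a damping rule *smooth* if $\rho_{A,l}$ and $\rho_{B,l}$ are positive $C^1$ functions of the Gram matrices, $f$ and $|w|^2$, and these functions do not depend on $M$. One smooth rule with a floor is $\rho_{A,l}=\sqrt\rho$, $\rho_{B,l}=\sqrt\rho\,\omega^2$. Another adds a floor to the rescaled damping:

$$\rho_{A,l}=\rho'\operatorname{tr}K^A_{l-1}+\sqrt\rho,\qquad \rho_{B,l}=\rho'\operatorname{tr}K^B_l+\sqrt\rho\,\omega^2 .$$

**Theorem 4.2 (K-FAC flow).** *Fix $\phi$ and $X$ satisfying Assumptions 3.1 and 3.2, and any $L\ge2$, $y\in\mathbb R^n$ and $\kappa,\rho>0$. There are $\lambda>0$ and $B<\infty$, depending only on these, with the following property.*

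*Take a smooth damping rule satisfying Condition 4.1, and a constant $\rho_{\rm out}\in[0,\lambda]$. For all sufficiently large $M$, with probability at least $1-2Le^{-M/2}$, the flow $\dot\theta=v(\theta)$ exists for all $t\ge0$ and satisfies*

$$|r(t)|\le e^{-t/2}|r(0)|,$$

$$K^A_l(t)\succeq\lambda I,\qquad \|W_l(t)\|\le B,\qquad |w(t)|\le B\qquad(1\le l<L). \tag{5}$$

*The trajectory has length at most $B$, and so converges to a network with zero training loss.*

*Rough sketch of proof.* The complete proof is in Appendix A. Suppose that $K^A_{L-1}$ is still larger than $\rho_{\rm out}I$. Then (4) gives the rate $1/2$, however ill conditioned the kernel is. The hidden weights move at speed $O(|r|/\omega)$, so their total movement is bounded independently of the conditioning.

Although there are of order $M^2$ parameters when $L\ge 3$, the divergence of $v$ is only of order $M|r|$, up to lower-order terms. Training therefore increases the probability density by a factor of at most $e^{CM}$.

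Let $\psi$ measure the distance to networks with degenerate features. The set $\{\psi\le s\}$ has Gaussian measure about $(Cs)^M$, while output weights of size $\omega$ occupy volume about $(C\omega)^M$. Hence, with high probability, $\omega\psi\ge a$ throughout training for a constant $a>0$. It follows that

$$|\dot\psi|\le C|r|/\omega\le (C/a)\,|r|\,\psi .$$

Since $|r|$ is integrable, $\psi$ stays bounded below, and so does the kernel. ∎

The bounds (5) show that the forward factors keep their initial order for all time, as observed numerically by Ishikawa & Karakida (2024). They also show that the floor remains of order one.

The threshold $\lambda$ does not depend on the width. The output damping may therefore be a small constant, or may vanish as $M\to\infty$. The heuristic of Martens & Grosse (2015) gives the scale $\rho_{\rm out}=O(1/M)$ in our coordinates. This scale is not valid in the sense of Ishikawa & Karakida (2024), but it meets our condition without knowledge of $\lambda$.

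### 4.2 Learning rates independent of the width

We now consider discrete updates. In the spirit of the Levenberg–Marquardt adaptation in the original K-FAC, one step proceeds as follows.

1. Propose hidden damping terms satisfying Condition 4.1, and some $\rho_{\rm out}\in[0,\lambda]$.
2. Accept $\theta+\eta v(\theta)$ if its residual has norm at most $(1-\eta/4)|r|$.
3. Otherwise, double every $\rho_{A,l}$ and $\rho_{B,l}$, and return to step 2.

The proposals may depend on the history in any way.

**Theorem 4.3 (Discrete K-FAC).** *Fix $\phi,X,L,y,\kappa,\rho$ as in Theorem 4.2. There are $\lambda,\eta_0>0$, $B<\infty$ and an integer $k$, depending only on these, with the following property.*

*Let $0<\eta\le\eta_0$, and let $M$ be sufficiently large in terms of $\eta$. With probability at least $1-2Le^{-M/2}$, simultaneously for all proposals, every step is accepted after at most $k$ doublings. The residual after $m$ steps has norm at most $(1-\eta/4)^m|r(0)|$. The bounds (5) hold at every step, and the weights converge.*

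*If $L=2$, then with probability tending to one as $M\to\infty$, no doubling ever occurs.*

Thus one learning rate and one range of damping terms work for all large widths. The number of steps needed for a given accuracy does not grow with the width.

### 4.3 Feature learning and the role of the floor

First, the flow in Theorem 4.2 updates every hidden layer maximally, in the sense of Yang & Hu (2021).

**Proposition 4.4.** *In Theorem 4.2, suppose that $y\ne0$, that $\phi$ is not a polynomial, and that the inputs are nonzero and pairwise non-parallel. There are $c,t_0>0$, independent of $M$, such that with probability tending to one,*

$$\|(W_l(t_0)-W_l(0))H_{l-1}(t_0)\|_F\ge c\qquad(1\le l<L).$$

Second, a single training sample already shows that the features can change by an arbitrarily large factor, and that the floor cannot simply be dropped.

**Proposition 4.5.** *Let $L=2$, $n=d=1$ and $x_1=1$. There are constants $c,y_0,T_0>0$, independent of $M$ and $y$, such that the following hold for each $y\ge y_0$ with probability tending to one as $M\to\infty$.*

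*(a) Let $\phi(u)=u+\tanh u$, $\rho_{A,1}=1$ and $\rho_{B,1}=\rho\omega^2$. The flow of Theorem 4.2 converges to a network with $\|H_1\|_F\ge c\,y^{c}$.*

*(b) Let $\phi=\tanh$, and let every damping term be $\rho'$ times the trace of its Gram matrix, for a fixed $\rho'\ge0$. Then $\|W_1\|$ tends to infinity along the flow at some time before $T_0$.*

The rule in (b) is the rescaled damping of Ishikawa & Karakida (2024). It is invariant under a common rescaling of $w$ and $y$. The same divergence therefore occurs for any fixed positive label if the initial variance of the output layer is a small enough positive constant. Both propositions are proved in Appendix B.

## 5 Conclusion

We proved that K-FAC with a floor on the hidden damping and a small output damping trains wide, smooth networks of any depth to zero loss under μP. The result extends the one-step scaling analysis of K-FAC to the whole trajectory. In place of a stable Jacobian, the proof uses the fact that training contracts too little volume to reach degenerate features.

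**Limitation and future direction.** The constants $\lambda$ and $\eta_0$ come partly from a compactness argument. They may be extremely small, and the required width may be correspondingly large. We do not know whether a constant floor suffices, or whether the safeguard can be removed for $L\ge3$. The analysis concerns the training loss on a fixed data set. It does not cover ReLU, mini-batches, moving averages, several outputs, or an output layer initialized exactly at zero. Extending it to these settings and to Shampoo is a natural next step.

# Appendices

## A Proof of Global Convergence

We prove Theorems 4.2 and 4.3 together. Section A.1 gives bounds that hold until the last kernel becomes small. Section A.2 measures the set of degenerate networks. Sections A.3 and A.4 bound the contraction of volume, and Section A.5 combines these results.

### A.1 Setting and a priori bounds

In the discrete case, we take $\eta\le1$ and index the iterates by times $t\in\{0,\eta,2\eta,\dots\}$. Put $\beta_t=e^{-t/4}$, so that

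$$\textstyle\sum_t\eta\beta_t\le5,\qquad \sum_t\eta\sqrt{\beta_t}\le9 .$$

Three numbers $\lambda,\varepsilon\in(0,1]$ and $T\ge1$ remain arbitrary until Section A.5. The dependence of constants on them is essential.

- A constant is *basic* if it depends only on $\phi,X,y,L,\kappa,\rho$. The letter $C$ denotes basic constants.
- The symbol $C_*$ denotes constants that may also depend on $\lambda,\varepsilon,T$ and, for the flow, on the smooth damping rule.

Neither kind depends on $M$ or $\eta$. Throughout, $\eta$ is taken small enough in terms of these constants, and then $M$ is taken large enough.

Let $\mathcal E$ be the event that $|w(0)|\le3$ and $\|W_l(0)\|\le3$ for all $l$. A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$ (Davidson & Szarek, 2001). Hence $\mathbb P(\mathcal E^c)\le Le^{-M/2}$ for $M\ge d$.

Let $\tau\in[0,\infty]$ be the first time at which $\lambda_{\min}(K^A_{L-1})\le\lambda$.

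**Lemma A.1.** *On $\mathcal E$, training is defined at all finite times $t\le\tau$. There are a basic constant $R$ and a constant $\Omega\le C/\lambda$ such that, for $t\le\tau$,*

$$|r|\le C\beta_t,\qquad \|W_l\|\le R,\qquad \|W_l-W_l(0)\|_*\le C,\qquad \omega\le\Omega .$$

*For $t<\tau$,*

$$\|D_lQ_lH_{l-1}^\top\|_*\le \frac{C\beta_t}{\omega},\qquad \|Q_l\|\le\frac{C\beta_t}{\omega^2},\qquad |q|\le \frac{C\beta_t}{\lambda}. \tag{S.1}$$

*Before $\tau$, the flow satisfies $|r(t)|\le e^{-t/2}|r(0)|$, and each discrete step needs at most $k$ doublings, where $k$ is basic.*

*Proof.* For any matrix $Z$ and $s>0$, we have $\|Z(Z^\top Z+sI)^{-1}\|\le1/(2\sqrt s)$. Therefore

$$\|D_lQ_lH_{l-1}^\top\|_*\le\frac{\kappa\sqrt n\,|r|}{4\sqrt{\rho_{A,l}\rho_{B,l}}},\qquad \|Q_l\|\le\frac{\kappa|r|}{\rho_{A,l}\rho_{B,l}} . \tag{S.2}$$

Before $\tau$, we have $|q|\le|r|/\lambda$. We also have $\frac12I\preceq P\preceq I$, because $\rho_{\rm out}\le\lambda$. For the flow, (4) now gives the stated decay. In the discrete case, accepted steps satisfy $|r(t)|\le\beta_t|r(0)|$ by definition. Since $|r(0)|\le C$ on $\mathcal E$, Condition 4.1 and (S.2) give (S.1).

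Integrating or summing (S.1) bounds the hidden weights, including those of any candidate step. On the convex set $\{\|W_l\|\le R+1\ \text{for all } l\}$, the matrices $U_l$ and $H_l$ have Frobenius norm at most $C$ and are $C$-Lipschitz in $W$. Thus $w$ moves at speed at most $C\beta_t/\lambda$, which bounds $\omega$. Before $\tau$, the flow stays in a compact subset of the open set where $v$ is $C^1$, so it continues up to $\tau$.

Finally, consider a candidate $(W',w')$ after $j$ doublings. Its residual is

$$r'=(I-\eta P)r-(H'_{L-1}-H_{L-1})^\top w'.$$

By (S.2), $\|H'_{L-1}-H_{L-1}\|_F\le C2^{-j}\eta|r|/\omega$. For small $\eta$, we have $|w'|\le2\omega$. Hence $|r'|\le(1-\eta/2+C2^{-j}\eta)|r|$, and the candidate is accepted once $C2^{-j}\le1/4$. ∎

### A.2 Distance to degenerate features

For a layer $l$ and a unit vector $\xi\in\mathbb R^n$, we define points $z_1,\dots,z_M$ and a function $\varphi_\xi$ as follows.

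- For $l=1$, the $z_j\in\mathbb R^d$ are the rows of $\sqrt M\,W_1$, and $\varphi_\xi(z)=\sum_i\xi_i\phi(z\cdot x_i)$.
- For $l\ge2$, the $z_j\in\mathbb R^n$ are the rows of $\sqrt M\,U_l$, and $\varphi_\xi(z)=\sum_i\xi_i\phi(z^{(i)})$, where $z^{(i)}$ is the $i$-th coordinate.

In both cases,

$$\xi^\top K^A_l\xi=\frac1M\sum_j\varphi_\xi(z_j)^2 .$$

By Assumptions 3.1 and 3.2, $\varphi_\xi$ is analytic and not identically zero. Its zero set $Z_\xi$ therefore has empty interior. Put $d_\xi(z)=\min\{1,\operatorname{dist}(z,Z_\xi)\}$, with value $1$ if $Z_\xi$ is empty, and define

$$\psi_l=\inf_{|\xi|=1}\Big(\frac1M\sum_jd_\xi(z_j)^2\Big)^{1/2}.$$

The function $\psi_l$ is $C$-Lipschitz on $\mathcal W=\{W:\|W_i\|\le R+1\ \text{for all } i\}$. On this set, we also have $\frac1M\sum_j|z_j|^2\le C$. Let $\gamma$ denote the initial Gaussian law of $W$.

**Lemma A.2.**

*(a) For each $b>0$, there is $\Lambda_l(b)>0$, independent of $M$, such that $W\in\mathcal W$ and $\psi_l\ge b$ imply $K^A_l\succeq\Lambda_l(b)I$.*

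*(b) For each $\mu>0$, there are $\Gamma_l(\mu)\ge1$ and finite numbers $N(s)$, all independent of $M$, such that*

$$\gamma\{W\in\mathcal W:\ K^A_{l-1}\succeq\mu I,\ \psi_l\le s\}\le N(s)\,(\Gamma_l(\mu)\,s)^M\qquad(0<s\le1).$$

*For $l=1$, the condition on $K^A_{l-1}$ is omitted. The functions $\Lambda_l$ and $\Gamma_l$ depend only on basic constants.*

*Proof.* (a) Suppose not. Then there are networks in $\mathcal W$, of possibly different widths, with $\psi_l\ge b$ and with unit vectors $\xi_m$ satisfying $\xi_m^\top K^A_l\xi_m\to0$. The empirical measures $\pi_m$ of their points $z_j$ have bounded second moments. Along a subsequence, $\xi_m\to\xi$ and $\pi_m$ converges weakly to a probability measure $\pi$.

The functions $\min(1,\varphi_{\xi_m}^2)$ converge locally uniformly, so $\int\min(1,\varphi_\xi^2)\,d\pi=0$. Thus $\pi(Z_\xi)=1$, and $\int d_\xi^2\,d\pi_m\to0$. This contradicts $\psi_l\ge b$.

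(b) We use the following covering bound (Yomdin & Comte, 2004, Chapter 5). Consider a definable family of subsets of a fixed cube in $\mathbb R^m$, each with empty interior. Then each member can be covered by $C's^{-(m-1)}$ balls of radius $s\le1$, where $C'$ depends only on the family.

Apply this to the intersections of a fixed cube with all translates of the sets $Z_\xi$. It shows that the $s$-neighborhood of $Z_\xi$ has volume at most $Cs$ in every unit cube, uniformly in $\xi$.

For $l=1$, the $z_j$ are independent standard Gaussian vectors under $\gamma$. For $l\ge2$, condition on lower layers with $\mu I\preceq K^A_{l-1}\preceq CI$. The $z_j$ are then independent with law $\mathcal N(0,K^A_{l-1})$. In either case, summing the Gaussian density over unit cubes gives $\mathbb P(d_\xi(z_j)\le s)\le C_\mu s$ for $s<1$. With $C_\mu\ge1$, this bound also holds for $s\ge1$. Hence

$$\mathbb E\,e^{-d_\xi(z_j)^2/s^2}=\int_0^\infty 2ue^{-u^2}\,\mathbb P(d_\xi(z_j)\le su)\,du\le C_\mu s .$$

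By Markov's inequality,

$$\mathbb P\Big(\frac1M\sum_jd_\xi(z_j)^2\le16s^2\Big)\le(e^{16}C_\mu s)^M. \tag{S.3}$$

On $\mathcal W$, at most a fraction $s^2$ of the $z_j$ lie outside a ball of radius $C/s$. The functions $d_\xi$ are bounded and $1$-Lipschitz. By the Arzelà–Ascoli theorem, finitely many of them, say $N(s)$, approximate all the others within $s$ on this ball.

If $\psi_l\le s$, some $d_\xi$ has root mean square at most $2s$. One of the $N(s)$ functions then has root mean square at most $4s$. A union bound in (S.3) finishes the proof. ∎

### A.3 Jacobian of the update

We first bound the derivative of the hidden update when the matrices $Q_l$ are held fixed. For later use, we allow a modified backward pass.

Fix $\bar\omega\ge1$ and $\beta>0$, and fix matrices satisfying

$$\|S_l\|_F\le C\bar\omega,\qquad \|Q_l\|\le C\beta/\bar\omega^2 .$$

Let $\chi$ be a $C^1$ function with $\chi(0)=0$ and $|\chi'|\le1$, applied entrywise. Define

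$$\tilde G_{L-1}=w\mathbf 1^\top,\qquad \tilde D_l=\phi'(\sqrt M\,U_l)\circ\chi(\tilde G_l)+S_l,\qquad \tilde G_{l-1}=W_l^\top\tilde D_l,$$

$$V_l(\theta)=\tilde D_lQ_lH_{l-1}^\top . \tag{S.4}$$

The true backward pass is the case $\chi=\mathrm{id}$ and $S_l=0$. We write $d$ for the derivative with respect to $\theta$, and regard derivatives as linear maps between Euclidean spaces.

**Lemma A.3.** *On the convex set $\mathcal D(\bar\omega)=\{W\in\mathcal W,\ |w|\le2\bar\omega\}$,*

$$\|V_l\|_*\le C\beta,\qquad \|dV\|_*\le CM\beta,\qquad \|dV\|\le C\beta\Big(1+\frac{\sqrt M\,\sup|\chi|}{\bar\omega}\Big),\qquad \|d\tilde D_l\|\le C\sqrt M\,\bar\omega .$$

*Proof.* Since $|\chi(g)|\le|g|$, the matrices $\tilde G_l$ and $\tilde D_l$ have Frobenius norm at most $C\bar\omega$. This gives the first bound. The maps $dU_l$ and $dH_l$ have norm at most $C$ and rank at most $Mn$.

Differentiating the backward pass gives

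$$d\tilde D_l=J_l\,dU_l+J_l'\,d\tilde G_l,\qquad d\tilde G_{l-1}=(dW_l)^\top\tilde D_l+W_l^\top d\tilde D_l .$$

Here $J_l$ is entrywise multiplication by $\sqrt M\,\phi''(\sqrt M\,U_l)\circ\chi(\tilde G_l)$, and $J'_l$ is entrywise multiplication by bounded numbers. The operator $J_l$ is diagonal, so the Cauchy–Schwarz inequality gives

$$\|J_l\|_*\le C\sqrt M\sqrt{Mn}\,\|\tilde G_l\|_F\le CM\bar\omega .$$

Also, $\|J_l\|\le C\sqrt M\min\{\sup|\chi|,\bar\omega\}$. The maps $(dW_l)^\top\tilde D_l$ and $d\tilde G_{L-1}$ have norm at most $C\bar\omega$ and rank at most $Mn$. Downward induction on $l$ yields

$$\|d\tilde D_l\|_*\le CM\bar\omega,\qquad \|d\tilde D_l\|\le C\big(\bar\omega+\sqrt M\min\{\sup|\chi|,\bar\omega\}\big).$$

The remaining bounds follow from $dV_l=(d\tilde D_l)Q_lH_{l-1}^\top+\tilde D_lQ_l(dH_{l-1})^\top$. ∎

### A.4 Change of measure

Let $\nu$ be the product of $\gamma$ and the measure $(M/2\pi)^{M/2}dw$ on the output weights. The latter gives mass at most $(\sqrt e\,s)^M$ to a ball of radius $s$. For a set $E$ of parameters, let $E^\varepsilon$ be its closed $\varepsilon$-neighborhood.

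**Lemma A.4.** *There is a basic constant $C_0\ge0$ such that, for every choice of $\lambda,\varepsilon,T$, for small $\eta$ and large $M$, and for every closed set $E$,*

$$\mathbb P\big(\mathcal E,\ \theta(t)\in E\ \text{for some } t\le\min(\tau,T)\big)\le e^{C_0M}\,\nu(E^\varepsilon).$$

*In the discrete case, the bound holds for the union of these events over all proposals.*

*Proof.* Both cases use the following observation. Suppose that a $C^1$ map $\Phi$ has three properties on a measurable set $\mathcal U\subset\mathcal E$:

- it is injective;
- its Jacobian determinant is at least $e^{-CM}$ in absolute value;
- it moves each $W_l$ by at most $C$ in nuclear norm.

Then

$$\mathbb P(\mathcal U)\le e^{CM}\nu(\Phi(\mathcal U)). \tag{S.5}$$

To see this, let $W'$ be the image of $W$. We have

$$\|W_l'\|_F^2-\|W_l\|_F^2\le\|W'_l+W_l\|\,\|W'_l-W_l\|_*\le C .$$

The density of $\gamma$ at $W$ is therefore at most $e^{CM}$ times its density at $W'$. The initial density of $w$ is at most $(M/2\pi)^{M/2}$. The change of variables formula gives (S.5).

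**(i) The flow.** We bound the divergence of $v$ along trajectories before $\tau$. First hold $Q_l$ and $q$ fixed. The hidden layers contribute at most $CM\beta_t$ in absolute value, by Lemma A.3 with $\bar\omega=\omega$. The output layer contributes zero, because $H_{L-1}q$ then does not depend on $w$.

The remaining part of the divergence is $\sum_p\langle\partial_pv,\nabla p\rangle$, where $p$ runs over the $(L-1)n^2+n$ entries of $Q_l$ and $q$. Each $p$ is a $C^1$ function of the Gram matrices, $f$ and $|w|^2$. These arguments stay in a compact set that does not depend on $M$ and on which $K^A_{L-1}\succeq\lambda I$. The last bound of Lemma A.3 thus gives $|\nabla p|\le C_*\sqrt M$, while $|\partial_pv|\le C_*$. Hence

$$|\operatorname{div}v|\le CM\beta_t+C_*\sqrt M .$$

Fix $t\le T$. The time-$t$ flow map is injective on $\mathcal E\cap\{\tau\ge t\}$. By Liouville's formula, its Jacobian determinant there is at least $e^{-CM}$ for large $M$. Together with Lemma A.1, (S.5) gives

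$$\mathbb P(\mathcal E,\ \tau\ge t,\ \theta(t)\in E^\varepsilon)\le e^{CM}\nu(E^\varepsilon).$$

The speed of the flow is at most $C_*$. A visit to $E$ therefore implies a visit to $E^\varepsilon$ at the preceding point of a time grid with spacing $\varepsilon/C_*$. The number of grid points does not depend on $M$, so a union bound proves the claim.

**(ii) Discrete updates.** The update map need not be injective, because a few entries of $G_l$ may be large and because the proposals are arbitrary. We record these effects in a short code. For each code, we then approximate training by a composition of injective maps.

*The code.* Consider the step at a time $t<\min(\tau,T)$, and let $\bar\omega_t=\lceil\omega(t)\rceil$. For a small basic constant $c_1$, chosen below, put

$$s_t=\frac{c_1\bar\omega_t}{\eta\sqrt{M\beta_t}} .$$

Let $\chi_t$ be a $C^1$ function, determined by $s_t$, that equals the identity on $[-s_t,s_t]$ and satisfies $|\chi_t'|\le1$ and $|\chi_t|\le2s_t$. At the true iterate, define

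$$S_l=\phi'(\sqrt M\,U_l)\circ\big(G_l-\chi_t(G_l)\big).$$

Then $\|S_l\|_F\le C\bar\omega_t$, with $C$ independent of $c_1$. The number of nonzero entries of $S_l$ is at most

$$\|G_l\|_F^2/s_t^2\le m_t:=Cc_1^{-2}\eta^2\beta_tM .$$

Use these $S_l$ and $\chi_t$, and the accepted $Q_l$ and $q$, to define

$$\Psi_t(\theta)=\theta+\eta\,\big(V(\theta),\,H_{L-1}(\theta)\,q\big),$$

with $V$ as in (S.4). At the true iterate, downward induction gives $\tilde D_l=D_l$. Thus $\Psi_t(\theta(t))=\theta(t+\eta)$.

Now round $S_l$, $Q_l$ and $q$ to precision $\zeta=e^{-6/\eta}$. We use fixed nets inside the sets that these objects range over, so the norm and sparsity bounds are preserved. Rounding changes $\Psi_t(\theta(t))$ by at most $C_*\eta\zeta$. The *code* is the list of all $\bar\omega_t$ and all rounded values. From now on, $\Psi_t$ denotes the map defined by the code.

*Counting codes.* For given $t$, $l$ and $\bar\omega_t$, the number of possible rounded matrices $S_l$ is at most

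$$(eMn/m_t)^{m_t}\,(C_*/\zeta)^{m_t}\le e^{7m_t/\eta}.$$

The inequality holds for small $\eta$, because $Mn/m_t\le C_*/\eta^2$. Moreover,

$$\sum_t m_t/\eta\le CM\sum_t\eta\beta_t\le CM .$$

The number of choices for the rest of the code, and for its length, does not depend on $M$. For large $M$, there are therefore at most $e^{CM}$ codes, with $C$ basic.

*The maps of one code.* Write $d\Psi_t=I+N_1+N_2$, where $N_1$ comes from the hidden update and $N_2$ from the output update. On $\mathcal D(\bar\omega_t)$, Lemma A.3 and (S.1) give

$$\|N_1\|\le C(\eta+c_1)\sqrt{\beta_t},\qquad \|N_1\|_*\le CM\eta\beta_t,\qquad \|N_2\|\le C_*\eta\beta_t .$$

The constants here do not depend on $c_1$. Choose $c_1$, and then $\eta$, so small that both operator norms are at most $\frac14\sqrt{\beta_t}$. Since $\mathcal D(\bar\omega_t)$ is convex, $\Psi_t$ is injective on it and has Lipschitz constant at most $1+\frac12\sqrt{\beta_t}$.

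The map $N_2$ sends hidden directions to output directions and vanishes on output directions. Hence $N_2^2=0$ and $\det(I+N_2)=1$. Recall that $|\det(I+N)|\ge e^{-2\|N\|_*}$ whenever $\|N\|\le\frac12$. It follows that

$$|\det d\Psi_t|=\big|\det\big(I+(I-N_2)N_1\big)\big|\ge e^{-CM\eta\beta_t}. \tag{S.6}$$

*Comparison with training.* Let $\tilde\theta(0)=\theta(0)$ and $\tilde\theta(t+\eta)=\Psi_t(\tilde\theta(t))$. The product of all the Lipschitz constants is at most $e^{5/\eta}$. By induction on $t$, for small $\eta$,

$$|\tilde\theta(t)-\theta(t)|\le C_*T\zeta\, e^{5/\eta}\le\varepsilon .$$

Since $\varepsilon\le1$, this bound keeps both points in $\mathcal D(\bar\omega_t)$ at each step, as the induction requires.

For each code, let $\mathcal U$ be the set of points in $\mathcal E$ whose orbit under the maps of that code stays in the respective domains and ends in $E^\varepsilon$. Whatever the proposals, the event in the lemma is contained in the union of these sets.

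On each $\mathcal U$, the composition of the maps is injective. By (S.6), its Jacobian determinant is at least $e^{-CM}$ in absolute value. By Lemma A.3, it moves each $W_l$ by at most $C\sum_t\eta\beta_t\le C$ in nuclear norm. Applying (S.5) and summing over the codes proves the lemma. ∎

### A.5 Proof of Theorems 4.2 and 4.3

**Choice of constants.** By (S.1), there is a basic constant $C_1$ such that, before $\tau$, each $\psi_l$ changes at speed at most $C_1\beta_t/\omega$. In the discrete case, this means that it changes by at most $C_1\eta\beta_t/\omega$ in one step.

For $l=1,\dots,L-1$, define in turn

$$\Gamma_l=\Gamma_l(\lambda_{l-1}/2),\qquad a_l=\frac{e^{-C_0-3}}{4\Gamma_l},\qquad b_l=\frac{a_l}4\,e^{-10C_1/a_l},\qquad \lambda_l=\min\{1,\Lambda_l(b_l)\}.$$

For $l=1$, the constant $\Gamma_1$ needs no argument. All of these constants are basic, because $C_0$ is basic.

We now set $\lambda=\frac14\min_l\lambda_l$, which fixes $\Omega$. Using (S.1), choose $T$ so large that each $K^A_l$ changes by at most $\lambda$ in norm between time $T-1$ and any later time $t\le\tau$.

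**The bad sets are avoided.** Let $E_l$ be the set of parameters satisfying

$$\|W_i\|\le R\ \text{ for all } i,\qquad \omega\le\Omega,\qquad K^A_{l-1}\succeq\lambda_{l-1}I,\qquad \omega\psi_l\le a_l .$$

The third condition is omitted for $l=1$. Choose $\varepsilon$, independently of $M$, so small that the points of $E_l^\varepsilon$ satisfy the same conditions with $R+1$, $\Omega+1$, $\lambda_{l-1}/2$ and $2a_l$.

Split $E_l^\varepsilon$ into the shells $2^j\le\omega<2^{j+1}$. On such a shell, $|w|\le2^{j+1}$ and $\psi_l\le2^{1-j}a_l$. Lemma A.2(b) gives

$$\nu(E_l^\varepsilon)\le\sum_{0\le j\le\log_2(\Omega+1)}N(2^{1-j}a_l)\,\big(\sqrt e\,2^{j+1}\cdot\Gamma_l\,2^{1-j}a_l\big)^M\le C_*\,e^{-(C_0+2)M}.$$

The powers of two cancel, so the exponential rate does not depend on $\Omega$. By Lemma A.4, for large $M$ and with probability at least $1-2Le^{-M/2}$, the event $\mathcal E$ holds and the trajectory avoids every $E_l$ up to time $\min(\tau,T)$. We work on this event.

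**The kernels stay positive.** We show by induction on $l$ that $K^A_l\succeq\lambda_lI$ for $t\le\min(\tau,T)$. By Lemma A.1 and the induction hypothesis, the trajectory satisfies all the conditions defining $E_l$ except possibly the last. Therefore

$$\omega\psi_l>a_l .$$

In particular, $\psi_l(0)\ge a_l/4$, since $\omega(0)\le4$.

For the flow, we obtain $|\dot\psi_l|\le C_1\beta_t\psi_l/a_l$ almost everywhere. In the discrete case, for small $\eta$,

$$\psi_l(t+\eta)\ge(1-C_1\eta\beta_t/a_l)\,\psi_l(t)\ge e^{-2C_1\eta\beta_t/a_l}\,\psi_l(t).$$

In both cases $\psi_l\ge b_l$, and Lemma A.2(a) completes the induction.

By the choice of $T$, we now have $K^A_l\succeq3\lambda I$ at all finite times $t\le\tau$. The definition of $\tau$ forces $\tau=\infty$. Lemma A.1 then gives the decay of the residual, the bounds (5), the finite length of the trajectory and the bound on the number of doublings.

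**No doubling for $L=2$.** Let $z_j$ be the $j$-th row of $\sqrt M\,W_1$. Put $\alpha_j=\sqrt M\,w_j$ and $g_j=1+|\alpha_j|+|z_j|$. By (2) and (3), any candidate step changes $(\alpha_j,z_j)$ by at most $C_*\eta|r|g_j$. Since $\sum_t\eta|r(t)|\le C$, we have $g_j(t)\le C_*g_j(0)$ for all $t$.

Apply Taylor's formula to $f_i=\frac1M\sum_j\alpha_j\phi(z_j\cdot x_i)$. The residual $r'$ of the first candidate satisfies

$$|r'-(I-\eta\Theta)r|\le C_*\eta^2|r|^2\cdot\frac1M\sum_jg_j(0)^3 .$$

By the law of large numbers, the last average is at most $C$ with probability tending to one. Since $\frac12I\preceq\Theta\preceq(1+\kappa)I$ and $|r|\le C$, the first candidate is accepted for small $\eta$. ∎

## B Proofs on Feature Learning

### B.1 Proof of Proposition 4.4

We use the standard limits at initialization (Yang, 2020). As $M\to\infty$, we have $f\to0$, and the empirical fourth moments of the entries of $\sqrt M\,G_l$ converge. The Gram matrices satisfy $K^A_l\to\Sigma_l$ for deterministic matrices $\Sigma_l$. The matrix $K^B_l$ converges to the entrywise product, over $j=l,\dots,L-1$, of

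$$\mathbb E\big[\phi'(u)\phi'(u)^\top\big],\qquad u\sim\mathcal N(0,\Sigma_{j-1}).$$

Each of these factors is positive definite by the criterion following Assumption 3.2, applied to $\phi'$. For $j\ge2$, this uses $\Sigma_{j-1}\succeq\lambda I$. Hence $K^B_l(0)\succeq cI$ with probability tending to one.

At time zero,

$$\dot W_lH_{l-1}=\kappa D_l(K^B_l+\rho_{B,l}I)^{-1}\operatorname{diag}(r)\,P^A_l .$$

The damping terms are bounded, the diagonal entries of $P^A_l$ are bounded below, and $r\to y\ne0$. This matrix therefore has Frobenius norm at least $c'>0$.

By (S.1), $|\theta(t)-\theta(0)|\le C_*t$. Put $F=\phi'(\sqrt M\,U_l(t))-\phi'(\sqrt M\,U_l(0))$. Its entries are bounded, and $\|F\|_F^2\le C_*Mt^2$. The Cauchy–Schwarz inequality gives

$$\|F\circ G_l(0)\|_F^2\le\Big(\sum_{j,i}F_{ji}^4\Big)^{1/2}\Big(\sum_{j,i}G_l(0)_{ji}^4\Big)^{1/2}\le C_*t .$$

By downward induction on $l$, we obtain $\|D_l(t)-D_l(0)\|_F\le C_*\sqrt t$ for $t\le1$. Since the damping rule is smooth, $\|\dot W_l(t)-\dot W_l(0)\|_F\le C_*\sqrt t$ as well. Thus

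$$\|(W_l(t)-W_l(0))H_{l-1}(t)\|_F\ge c't-C_*t^{3/2},$$

and a small $t_0$ proves the claim. ∎

### B.2 Proof of Proposition 4.5

In this proof, constants do not depend on $y$. Write $u=W_1$, $h=H_1$ and $D=D_1$, all of which are vectors. The flow is

$$\dot u=p\,r\,\frac{D}{|D|^2},\qquad \dot w=P\,r\,\frac{h}{|h|^2},\qquad \dot f=(p+P)\,r,$$

where $0\le P\le1$ and

$$p=\frac{\kappa|D|^2}{(|D|^2+\rho_{B,1})(1+\rho_{A,1})}.$$

If $y>f(0)$, then $r$ stays positive and $f$ increases.

*Initial phase.* As $M\to\infty$, we have $f(0)\to0$ and $|w(0)|\to1$ in probability, and $|h(0)|$ tends to a positive constant. With probability tending to one, at least $M/5$ indices satisfy $|u_j|\le M^{-1/2}\le|w_j|$.

A displacement of length $s$ changes at most $4s^2M$ coordinates by more than $\frac12M^{-1/2}$. In both cases $\phi'>0$. Hence, for a small constant $s$, the ball of radius $s$ around $\theta(0)$ satisfies

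$$|h|\ge c,\qquad |D|\ge c,\qquad \tfrac12\le|w|\le2 .$$

In this ball, $p\ge c$ and $|d\theta/df|\le1/|D|+1/|h|\le C$. For $y\ge1$, the output therefore reaches a constant $f_1\in(0,\frac12)$ before the flow leaves the ball.

*Growth of the features.* From then on $f>0$, so $|w|$ is nondecreasing and remains at least $1/2$. In case (a), this gives $|D|^2\ge|w|^2\ge\omega^2/5$. In case (b), $p=\kappa/(1+\rho')^2$. Thus $p\ge p_0>0$ in both cases.

Since $f\le|h||w|$,

$$\frac d{dt}\log|w|=\frac{P\,r f}{|h|^2|w|^2}\le\frac{P\,r}{f}.$$

It follows that

$$\frac d{dt}\log\frac f{|w|}\ \ge\ \frac{p\,r}f\ \ge\ \frac{p_0}{1+p_0}\,\frac d{dt}\log f .$$

Integrating from the level $f_1$ gives

$$|h|\ \ge\ f/|w|\ \ge\ c\,f^{\,p_0/(1+p_0)}. \tag{S.7}$$

In case (a), Theorem 4.2 gives $f\to y$, and (S.7) proves the claim.

In case (b), $|h|\le1$, so (S.7) gives $f\le C$ for as long as the flow exists. On the other hand, $r(t)\le e^{-p_0t}r(0)$. If $y\ge2C+2$, then $r(t)\ge y/2$ and $r(0)\le2y$. The maximal existence time is therefore at most $(\log4)/p_0$.

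Near that time, $f\ge f_1$. By (S.7), $|w|$ is bounded and $|h|$ is bounded below. Since $|w|\ge1/2$, the vector field is smooth at every limit point of the trajectory with finite $u$. A maximal solution with finite lifetime eventually leaves every compact subset of the domain of its vector field. Hence $|u|\to\infty$. ∎
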